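\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsfonts, amsthm, mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Sint}{\mathcal{S}^{\circ}}
\newcommand{\Sbar}{\overline{\mathcal{S}}}
\newcommand{\Tree}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Temporal Cellular Sheaf Can Converge Faster Than Its Union Sheaf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
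\pagestyle{empty}

\begin{abstract}
Convergence of a distributed observer on a temporal cellular sheaf is certified by its union sheaf, in which all links are active at once. This work asks whether switching links off, at a fixed gain, can give faster asymptotic convergence than the union sheaf itself. We study sheaves on $N$ agents with positive definite matrix weights. We assume that the agent graph has a spanning tree with at least four leaves and that the target weights lie in the algebra generated by the other weights. For weights bounded above and below and a bounded number of target links, the union sheaf converges at rate $O(1/N)$. If the weights share an eigenvector, no switching signal exceeds this order. If they do not, a periodic signal attains a rate that stays bounded away from zero as $N$ grows. For irreducible weights and bounded degree, the optimal rate is within $O(1/N)$ of the mean eigenvalue of the grounded sheaf Laplacian, however close the weights are to the identity. The signals are obtained nonconstructively, and they cannot reduce the mean lag behind a target of constant velocity.
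\end{abstract}

\section{Introduction}
Agents in a multi-agent system (MAS) often weigh different directions of their state spaces differently when they compare estimates. Matrix-weighted graphs describe such interactions~\cite{Trinh2018,Pan2022,Wang2024}, and cellular sheaves extend this description to agents with different state spaces~\cite{Hansen2019,Hanks2026}. Fallin et al.~\cite{Fallin2026} use temporal cellular sheaves to treat target tracking when links come and go. Building on~\cite{Meng2018}, they prove that a distributed observer is exponentially input-to-state stable under joint extensibility. This condition requires the union sheaf over each time window to have a positive definite grounded Laplacian.

In that analysis, switching is a disturbance to be tolerated, and the union sheaf is the natural benchmark. Removing a link can only lower the eigenvalues of the Laplacian, so no fixed sub-cellular sheaf converges faster than the union. At every state, the union also decreases the norm of the error at least as quickly as any other mode. We ask whether a temporal cellular sheaf can nevertheless converge faster than its own union sheaf, and by how much.

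For scalar weights it cannot. This follows from the comparison between a positive system and its time average~\cite{Hutson2001}, and a related slowing of diffusion on temporal networks is reported in~\cite{Masuda2013}. Known benefits of time variation draw on additional resources. These include the nonlinear dynamics of coupled oscillators~\cite{Zhang2021,Jeter2026} and freely chosen weights in discrete time~\cite{Hendrickx2014}. Vibrational control and stabilization by noise can move a decay rate toward the mean eigenvalue, but they add large oscillating terms to the system matrix~\cite{Meerkov1980,Arnold1983}. In our problem, the only action is to remove symmetric dissipative terms.

The closest mathematical result that we know is due to Bochi and Morris~\cite[Theorem~3]{Bochi2015}. They show that after an arbitrarily small perturbation of a compact set of invertible matrices, suitable products equalize the leading singular values up to the first index of domination. We use their idea of inserting a short word between two copies of a long word. Their theorem does not answer our question, since the perturbed matrices need not be generated by the network and the index of domination is left to be determined. We also use the viewpoint of invariant control sets on flag manifolds~\cite{SanMartin1993,SanMartin1995}. Our main task is to show that the links of a given sheaf already supply the required words. The contributions are as follows.

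\begin{itemize}
\item \textit{The optimal switching rate.} For positive definite matrix weights satisfying Assumptions~\ref{ass:weights}--\ref{ass:target}, we bound the optimal rate on each irreducible component (Theorem~\ref{thm:main}). A scalar component is limited by its smallest eigenvalue. Every other component can approach the mean of its eigenvalues after the largest fraction $3/N$ is discarded, and cannot exceed the mean of all of them. One signal serves all components, and no genericity is assumed. If the agent graph has a triangle with identity weights and some link is disjoint from it, we obtain the optimal rate exactly.
\item \textit{Limits of switching.} For any cellular sheaf with a positive definite grounded Laplacian, we show that switching cannot improve the initial time scale of the union sheaf or its mean lag under a constant input (Lemma~\ref{lem:limits}).
\end{itemize}

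\section{Notation and Preliminaries}
The communication graph $G=(V,E)$ is simple and undirected. Its vertices are the agents $V_q\triangleq\{1,\ldots,N\}$ and the target $\tau$. Its edges split into agent-agent edges $E_{qq}$ and agent-target edges $E_{q\tau}$, and $G_q\triangleq(V_q,E_{qq})$. A set $C\subseteq V$ is connected if it induces a connected subgraph. We identify a subtree with its vertex set.

Let $\chi_C\in\R^N$ be the indicator vector of $C\subseteq V_q$, and let $\chi_i\triangleq\chi_{\{i\}}$. For a connected set $C\subseteq V$, the orthogonal projection $P_C\in\R^{N\times N}$ fixes the entries outside $C$. It replaces the entries in $C$ by their mean if $\tau\notin C$ and by zero if $\tau\in C$. For a real symmetric matrix $M$, let $\mu_j(M)$ be the mean of its $j$ smallest eigenvalues. Write $(a)_+\triangleq\max\{a,0\}$. Norms are Euclidean or spectral unless marked otherwise.

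We use two standard facts.
\begin{itemize}
\item[(F1)] Let real symmetric matrices act irreducibly on a Euclidean space $U$. By the theorems of Schur and Wedderburn, $U$ is isometric to $\K^p$ for some $\K\in\{\R,\mathbb{C},\mathbb{H}\}$, in such a way that the real algebra they generate is $\K^{p\times p}$. Transposition becomes conjugate transposition, denoted by $*$.
\item[(F2)] If $X_1,\ldots,X_m$ generate the Lie algebra of a connected Lie group, then the semigroup generated by $e^{tX_i}$, $t\geq0$, has nonempty interior in that group~\cite{Jurdjevic1972}.
\end{itemize}

\section{Problem Formulation}
\subsection{Error System}
Let $\mathcal{F}$ be a cellular sheaf on $G$ whose coboundary operator $[\delta_q,\delta_\tau]$ is split into agent and target columns. As in~\cite{Fallin2026}, suppose that $L\triangleq\delta_q^\top\delta_q\succ0$ and $\mathrm{Im}\,\delta_\tau\subseteq\mathrm{Im}\,\delta_q$. Each target state then extends to a unique global section, whose agent part is denoted by $x^\ast$. The grounded Laplacian is a sum $L=\sum_{e\in E}L_e$ of positive semidefinite edge terms. Let $\lambda_1\triangleq\mu_1(L)$.

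A mode is a nonempty set $s\subseteq E$ of active edges, and $L_s\triangleq\sum_{e\in s}L_e$. All modes are allowed. A switching signal $\sigma$ is a piecewise constant choice of mode. The estimation error of the observer in~\cite{Fallin2026} satisfies
\begin{align}\label{eq:error}
\dot{\tilde{x}}=-k_1L_{\sigma(t)}\tilde{x}+\dot{x}^\ast .
\end{align}
We compare signals at the same gain, and rescale time so that $k_1=1$. Let $\Phi_\sigma(t,t_0)$ be the transition matrix of~\eqref{eq:error}, and let $\Phi_\sigma(t)\triangleq\Phi_\sigma(t,0)$.

\begin{definition}[Optimal switching rate]
The \emph{optimal switching rate} of $\mathcal{F}$ is
\begin{align*}
r^\ast\triangleq\sup_\sigma\ \limsup_{t\to\infty}\ -\frac1t\log\lVert\Phi_\sigma(t)\rVert .
\end{align*}
\end{definition}

The constant signal $\sigma\equiv E$ has rate $\lambda_1$. The signals that we design are periodic, and their union sheaf over one period is $\mathcal{F}$.

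\subsection{Limits of Switching}
The first lemma holds for every sheaf as above.

\begin{lemma}\label{lem:limits}
Every signal satisfies $\lVert\Phi_\sigma(t)\rVert\geq1-\lambda_1t$. If $\dot{x}^\ast=y$ is constant, then every solution of~\eqref{eq:error} satisfies
\begin{align}\label{eq:lag}
\liminf_{T\to\infty}\frac1T\int_0^Ty^\top\tilde{x}(t)\,dt\geq y^\top L^{-1}y,
\end{align}
with equality for $\sigma\equiv E$.
\end{lemma}
\begin{proof}
Since $0\preceq L_s\preceq L$, all vectors $x,v$ satisfy
\begin{align}\label{eq:square}
-(x-2v)^\top L_sx\leq v^\top L_sv\leq v^\top Lv .
\end{align}
Let $v$ be a unit eigenvector for $\lambda_1$, and let $x(t)=\Phi_\sigma(t)v$. Integrating~\eqref{eq:square} gives $\lVert x(t)-2v\rVert^2\leq1+2\lambda_1t\leq(1+\lambda_1t)^2$, so $\lVert x(t)\rVert\geq1-\lambda_1t$.

For $v=L^{-1}y$,~\eqref{eq:square} gives $\frac{d}{dt}\frac12\lVert\tilde{x}-2v\rVert^2\leq y^\top\tilde{x}-y^\top L^{-1}y$. Integration yields~\eqref{eq:lag}. If $\sigma\equiv E$, then $\tilde{x}(t)\to L^{-1}y$.
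\end{proof}

The second lemma is a finite-dimensional form of the averaging comparison in~\cite{Hutson2001}. We include its short proof.

\begin{lemma}\label{lem:positive}
Let $A(t)$ be piecewise constant and symmetric, with nonnegative off-diagonal entries. Let $\dot{\Psi}=A\Psi$ and $\Psi(0)=I$. Then $\lVert\Psi(t)\rVert\geq\exp\int_0^tv^\top Av$ for every entrywise nonnegative unit vector $v$. In particular, if every $L_e$ has nonpositive off-diagonal entries, then $\lVert\Phi_\sigma(t)\rVert\geq e^{-\lambda_1t}$ and $r^\ast=\lambda_1$.
\end{lemma}
\begin{proof}
By continuity, we may take $v$ to be entrywise positive. Then so is $x=\Psi v$. Symmetry and the arithmetic-geometric mean inequality give
\begin{align*}
\frac{d}{dt}\sum_iv_i^2\log\frac{x_i}{v_i}=\sum_{i,j}A_{ij}v_i^2\frac{x_j}{x_i}\geq v^\top Av .
\end{align*}
By Jensen's inequality, $\sum_iv_i^2\log(x_i/v_i)\leq\log v^\top x$. This proves the first claim. For the second, take $A=-L_\sigma$ and use the Perron--Frobenius theorem to choose $v$ with $Lv=\lambda_1v$.
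\end{proof}

\subsection{Matrix-Weighted Cellular Sheaves}
The following assumptions are in force through Section~\ref{sec:stability}.

\begin{assumption}\label{ass:weights}
All stalks equal $\R^d$. Both restriction maps of an edge $e$ equal $W_e^{1/2}$, where the weight $W_e$ is symmetric and positive definite.
\end{assumption}
\begin{assumption}\label{ass:graph}
The graph $G_q$ has a spanning tree $\Tree_q$ with at least four leaves, and $E_{q\tau}\neq\emptyset$.
\end{assumption}
\begin{assumption}\label{ass:target}
The weights of the edges in $E_{q\tau}$ belong to the real algebra generated by $\{W_e\mid e\in E_{qq}\}$.
\end{assumption}

Assumption~\ref{ass:graph} implies $N\geq5$. Its tree exists, for example, whenever $G_q$ is connected and has a vertex of degree at least four. Assumption~\ref{ass:target} holds if the target weights are multiples of the identity, or if the agent-agent weights generate $\R^{d\times d}$.

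For these sheaves, $x^\ast=\chi_{V_q}\otimes x_\tau$ and
\begin{align*}
L_e=b_eb_e^\top\otimes W_e,
\end{align*}
where $b_e=\chi_i-\chi_j$ for $e=\{i,j\}$ and $b_e=\chi_i$ for $e=\{i,\tau\}$. Fix an orthogonal decomposition of $\R^d$ into subspaces that are invariant and irreducible under the agent-agent weights. We call these subspaces \emph{components}. By Assumption~\ref{ass:target}, each $L_e$ preserves $\R^N\otimes U$ for every component $U$. Let $L^U$ be the restriction of $L$ to this space. The weights have a common eigenvector if and only if some component has dimension one.

Let $\Tree$ be the spanning tree of $G$ obtained by adding one target edge to $\Tree_q$. The target and at least three agents are leaves of $\Tree$.

\section{Switching Design}\label{sec:design}
\subsection{The Semigroup of a Component}
Fix a component $U$ with $\dim U\geq2$. By (F1), write $U=\K^p$, and let $\kappa\triangleq\dim_\R\K$ and $n\triangleq Np$. When working on this component, we restrict all operators to $\R^N\otimes U=\K^n$ without changing their names. Ranks, dimensions, and singular values are then taken over $\K$, except that $\dim U=\kappa p$ always denotes the real dimension.

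A \emph{word} is a switching signal on a bounded time interval. Let $\Sg$ be the semigroup of transition matrices of words, including $I$. Its elements have norm at most one, and reversing time shows that $\Sg^*=\Sg$. Let $\Sbar$ be the closure of $\R_{>0}\Sg$ in $\K^{n\times n}$. It is also a semigroup. For a connected set $C$, let $L_C$ be the sum of $L_e$ over the edges inside $C$. Since the weights are positive definite,
\begin{align}\label{eq:projection}
P_C\otimes I=\lim_{t\to\infty}e^{-tL_C}\in\Sbar .
\end{align}

\begin{lemma}\label{lem:lie}
The real Lie algebra $\mathfrak{g}$ generated by $\{L_e\mid e\in E\}$ is $\R I\oplus\mathfrak{sl}(n,\K)$.
\end{lemma}
\begin{proof}
Let $\mathcal{X}_1\triangleq\chi_{V_q}\otimes\K^p$ and $\mathcal{X}_0\triangleq\mathcal{X}_1^\perp$, with orthogonal projections $\Pi_1$ and $\Pi_0$. Consider first the real associative algebra generated by $L_e$, $e\in E_{qq}$. By polynomial interpolation, it contains $b_eb_e^\top\otimes I$. Multiplying along chains of adjacent edges gives $b_eb_f^\top\otimes I$ for all $e,f\in E_{qq}$. The vectors $b_e$ span $\chi_{V_q}^\perp$, and the weights generate $\K^{p\times p}$. Hence this algebra is $\mathrm{End}_\K(\mathcal{X}_0)$.

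Let $\mathcal{H}\triangleq\Pi_0\K^{n\times n}\Pi_1$. For $e\in E_{qq}$,
\begin{align*}
\Pi_0[L_e,X]\Pi_1=L_e\Pi_0X\Pi_1,
\end{align*}
and $[L_e,X]=L_eX$ when $X\in\mathcal{H}$. Thus $\Pi_0\mathfrak{g}\Pi_1$ and $\mathfrak{g}\cap\mathcal{H}$ are left modules over $\mathrm{End}_\K(\mathcal{X}_0)$. For a target edge $f=\{i,\tau\}$, the operator $\Pi_0L_f\Pi_1$ sends $\chi_{V_q}\otimes x$ to $(\chi_i-\chi_{V_q}/N)\otimes W_fx$. It is injective on $\mathcal{X}_1$, so $\Pi_0\mathfrak{g}\Pi_1=\mathcal{H}$.

The matrix $L_{V_q}\succeq0$ has kernel $\mathcal{X}_1$. Let $\Pi$ project onto its top eigenspace. The projection onto the top eigenspace of $X\mapsto[L_{V_q},X]$ is $X\mapsto\Pi X\Pi_1$. This projection is a polynomial in that map, so it preserves $\mathfrak{g}$. Therefore $\Pi\mathcal{H}\subseteq\mathfrak{g}\cap\mathcal{H}$, and the module property gives $\mathcal{H}\subseteq\mathfrak{g}$.

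The generators are Hermitian, so $\mathcal{H}^*\subseteq\mathfrak{g}$ as well. These two off-diagonal blocks generate $\mathfrak{sl}(n,\K)$. Finally, each generator has a positive real trace.
\end{proof}

By (F2), the interior $\Sint$ of $\Sg$ in the group $\mathcal{G}\triangleq\R_{>0}\,\mathrm{SL}(n,\K)$ is nonempty. It satisfies $\Sg\Sint\Sg\subseteq\Sint$ and $(\Sint)^*=\Sint$. It is also path connected. Indeed, shortening a word joins it to $I$ within $\Sg$, so any $g,h\in\Sint$ are both joined to $gh$ within $\Sint$.

\subsection{Equalizing Singular Values}
Two $k$-planes $Y,Z\subset\K^n$ are \emph{linked} if no nonzero vector of $Z$ is orthogonal to $Y$. When the planes are represented by $n\times k$ basis matrices, this means that $Y^*Z$ is invertible. For $a\in\mathcal{G}$, the pair $(Y,Z)$ is linked if and only if $((a^*)^{-1}Y,aZ)$ is linked. The group $\mathcal{G}$ acts transitively on $k$-planes, so the maps $a\mapsto aZ$ are open.

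\begin{definition}[Mixing index]
An integer $1\leq k<n$ is a \emph{mixing index} of $U$ if, for all $k$-planes $Y,Z$, there exists $g\in\Sint$ such that $Y$ and $gZ$ are not linked.
\end{definition}

Let $s_1(\Phi)\geq\cdots\geq s_n(\Phi)$ be the singular values of $\Phi$, and let $\pi_j\triangleq s_1\cdots s_j$, with $\pi_0\triangleq1$. The number $\pi_j(\Phi)^\kappa$ is the norm of the real exterior power of $\Phi$ of order $\kappa j$. In particular, $\pi_j$ is submultiplicative. The next lemma adapts the insertion idea of~\cite{Bochi2015}.

\begin{lemma}\label{lem:doubling}
Let $k$ be a mixing index. There exist $T_0,c_0>0$ such that, for each $\Phi\in\Sg$, some word $g$ of duration at most $T_0$ satisfies
\begin{align}\label{eq:doubling}
\pi_k(\Phi g\Phi)\leq c_0\,\pi_{k-1}(\Phi)\,\pi_{k+1}(\Phi).
\end{align}
\end{lemma}
\begin{proof}
Suppose that $g\in\Sint$ and that $Y$ and $gZ$ are not linked. For $a,b\in\mathcal{G}$ near $I$, the element $g'=(b^*)^{-1}ga^{-1}$ lies in $\Sg$, and $bY$ and $g'aZ$ are not linked. Every mode has positive trace, so the duration of $g'$ is bounded in terms of its real determinant. By compactness of the set of pairs of planes, one bound $T_0$ on the duration serves all pairs.

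Take a singular value decomposition $\Phi=Q_1\Sigma Q_2^*$. Let $Z$ and $Y$ be spanned by the first $k$ columns of $Q_1$ and $Q_2$, respectively, and choose $g$ as above. Then $\Phi g\Phi=Q_1\Sigma B\Sigma Q_2^*$, where $B=Q_2^*gQ_1$ has norm at most one and a singular leading $k\times k$ block.

Regard $B$ as a real matrix. Its leading block of order $\kappa k$ has rank at most $\kappa k-\kappa$. Consider a minor of order $\kappa k$ that uses $i$ rows and $j$ columns outside this block. It vanishes unless $i+j\geq\kappa$. The corresponding minor of $\Sigma B\Sigma$ has modulus at most $\pi_k^{2\kappa}(s_{k+1}/s_k)^{i+j}$, where all quantities are evaluated at $\Phi$. Hence every minor of $\Sigma B\Sigma$ of order $\kappa k$ has modulus at most
\begin{align*}
\pi_k^{2\kappa}(s_{k+1}/s_k)^{\kappa}=(\pi_{k-1}\pi_{k+1})^\kappa .
\end{align*}
These minors are the entries of the exterior power, which proves~\eqref{eq:doubling}.
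\end{proof}

We now apply this step repeatedly, on all components at once. For a component of dimension one, set $\kappa=p=1$.

\begin{lemma}\label{lem:design}
For each component $U$, choose $1\leq m_U\leq n_U$ such that every $1\leq k<m_U$ is a mixing index, taking $m_U=1$ if $\dim U=1$. Let
\begin{align*}
0<r<\min_U\mu_{\kappa_Um_U}(L^U),\qquad 0<\eta<1 .
\end{align*}
Then some word of duration $T>0$ has a transition matrix of norm less than $e^{-rT}$ on $\R^{Nd}$ and spends at most time $\eta T$ outside the mode $E$.
\end{lemma}
\begin{proof}
Call an array $(f_j^U)$, with $0\leq j\leq m_U$ and $f_j^U\geq0$, \emph{achievable} if there is a constant $c$ with the following property. There are words of arbitrarily large duration $T$ that spend at most time $c$ outside the mode $E$ and satisfy $\pi_j\leq c\exp(-f_j^UT)$ on each component $U$, for each $j$. The words $e^{-TL}$ show that $f_j^U=j\mu_{\kappa_Uj}(L^U)$, with $f_0^U=0$, is achievable.

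Fix $U$ and $1\leq k<m_U$. Replace each word $\Phi$ by the word $\Phi g\Phi$ of Lemma~\ref{lem:doubling}, whose duration lies in $[2T,2T+T_0]$. The word $g$ is a contraction on every component, so $\pi_j(\Phi g\Phi)\leq\pi_j(\Phi)^2$ on every component. Together with~\eqref{eq:doubling}, this shows that the update
\begin{align}\label{eq:update}
f_k^U\ \longleftarrow\ \tfrac12\big(f_{k-1}^U+f_{k+1}^U\big),
\end{align}
with all other entries unchanged, preserves achievability.

Apply~\eqref{eq:update} cyclically to all pairs $(U,k)$. Each sequence $j\mapsto f_j^U$ is initially convex. An update preserves convexity, fixes the two end values, and lowers no entry. The entries therefore converge. The limit is fixed by every update, so it is affine in $j$. Consequently, $f_1^U\to\mu_{\kappa_Um_U}(L^U)$. After finitely many updates, $f_1^U>r$ for all $U$. Any sufficiently long word for that array has the stated properties.
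\end{proof}

\section{Stability Analysis}\label{sec:stability}
It remains to find the mixing indices. In Lemmas~\ref{lem:omega}--\ref{lem:high}, we again fix a component $U$ with $\dim U\geq2$.

\subsection{The Obstruction to Mixing}
An index that is not mixing produces an invariant set of planes. This is an instance of the theory in~\cite{SanMartin1993,SanMartin1995}, and we prove the form that we need.

\begin{lemma}\label{lem:omega}
Suppose that $1\leq k<n$ is not a mixing index. Then there is a nonempty, open, connected set $\Omega$ of $k$-planes with $\Sg\Omega\subseteq\Omega$ and the following property. If $Y,Z\in\Omega$, $M\in\Sbar$, and $\dim MZ=k$, then $Y$ and $MZ$ are linked.
\end{lemma}
\begin{proof}
Choose $Y_1,Z_1$ such that $Y_1$ and $gZ_1$ are linked for all $g\in\Sint$. Since $\Sint$ is closed under products and adjoints, every plane in $\Sint Y_1$ is linked with every plane in $\Sint Z_1$. Both sets are open and invariant under $\Sg$.

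Choose $h\in\Sint$ with $s_k(h)>s_{k+1}(h)$, and let $Z_0$ be spanned by the top $k$ eigenvectors of $hh^*$. Define $\Omega\triangleq\Sint Z_0$, which is open, connected, and invariant. For $Z$ in a dense set of planes, $(hh^*)^mZ\to Z_0$. Hence $Z_0$ lies in the closure of $\Sint Z_1$. Given $g\in\Sint$, choose $a\in\mathcal{G}$ near $I$ with $aZ_0\in\Sint Z_1$ and $ga^{-1}\in\Sint$. Then $gZ_0=(ga^{-1})aZ_0\in\Sint Z_1$. Thus $\Omega\subseteq\Sint Z_1$, and likewise $\Omega\subseteq\Sint Y_1$. Any two planes of $\Omega$ are therefore linked.

For $Y,Z,M$ as stated, $MZ$ lies in the closure of $\Omega$. Choose $a\in\mathcal{G}$ near $I$ with $aMZ\in\Omega$ and $(a^*)^{-1}Y\in\Omega$. These two planes are linked, so $Y$ and $MZ$ are linked.
\end{proof}

\subsection{Small Indices}
We next store vectors at two leaves of $\Tree$ and use the rest of the network to operate on them. For distinct agents $z,u$ that are leaves of $\Tree$, define $J_{zu}\triangleq[\chi_z,\chi_u]\otimes I$.

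\begin{lemma}\label{lem:shear}
There are distinct agents $z,u$ such that, for every $B\in\K^{p\times p}$,
\begin{align}\label{eq:shear}
J_{zu}\begin{bmatrix}I&0\\B&I\end{bmatrix}J_{zu}^*\in\Sbar .
\end{align}
\end{lemma}
\begin{proof}
Fix three agents that are leaves of $\Tree$, and let $z,u,u'$ denote them in any order. We omit the factor $\otimes I$ from the projections~\eqref{eq:projection}. Since $J_{zu}J_{zu}^*=P_{V\setminus\{z,u\}}\in\Sbar$, the set
\begin{align*}
\mathcal{R}_{zu}\triangleq J_{zu}^*\Sbar J_{zu}=\{R\mid J_{zu}RJ_{zu}^*\in\Sbar\}
\end{align*}
is a closed semigroup that is invariant under positive scaling.

\textit{Step 1: scalar operations.} There are connected sets $C\subseteq V_q\setminus\{u\}$ of sizes two and three that contain $z$. For these sets, $J_{zu}^*P_CJ_{zu}=\diag(I/|C|,I)$. The same holds with the roles of $z$ and $u$ exchanged. The numbers $2^i3^j$, $i,j\in\mathbb{Z}$, are dense in $\R_{>0}$. Hence $\diag(c_1I,c_2I)\in\mathcal{R}_{zu}$ for all $c_1,c_2>0$.

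Next, $J_{zu'}^*P_{V_q\setminus\{z\}}J_{zu}=\diag(I,I/(N-1))$. Combining this identity and its adjoint with the diagonal matrices gives $\mathcal{R}_{zu}=\mathcal{R}_{zu'}$. The first index can be changed in the same way. All six ordered pairs of the three leaves therefore define the same semigroup $\mathcal{R}$.

Finally,
\begin{align*}
J_{zu}^*P_{V_q\setminus\{z\}}P_{V_q\setminus\{u\}}J_{zu}
=\frac{1}{N-1}\begin{bmatrix}I&0\\ \frac{N-2}{N-1}I&I\end{bmatrix}.
\end{align*}
After diagonal scaling,~\eqref{eq:shear} holds for $B=I$.

\textit{Step 2: gradients of both signs.} Fix $e=\{v,w\}\in E_{qq}$, and label the three leaves so that $z\notin e$. A \emph{profile} is a vector $a=H\chi_u\in\R^N$, where $H$ is a product of projections $P_C$ with $z\notin C$. Profiles are nonnegative and vanish at $z$. Applying $P_{V_q\setminus\{z\}}$ and then $P_{V\setminus\{z,u'\}}$ shows that some positive multiples of $\chi_{V_q\setminus\{z\}}$ and of $\chi_{u'}$ are profiles.

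We claim that some profile has $a_v>a_w$. Suppose first that the path in $\Tree$ from $w$ to $\tau$ avoids $v$. Applying the projection of this path to the multiple of $\chi_{V_q\setminus\{z\}}$ gives $a_v>0=a_w$.

Otherwise, $v$ is not a leaf of $\Tree$. Let $C'$ be the component of $\Tree\setminus\{v,z\}$ containing $w$, and note that $\tau\notin C'$. Let $C$ be the path in $\Tree$ to $v$ that starts at $u'$ if $u\in C'$, and at $u$ if $u\notin C'$. In the first case $C$ misses $u$, and in the second it misses all of $C'$. In both cases it avoids $z$ and $\tau$. Apply $P_C$ and then $P_{C'}$ to the profile supported at the start of $C$. The result satisfies $a_w=a_v|C\cap C'|/|C'|<a_v$. This proves the claim, and by symmetry some profile has $a_w>a_v$.

\textit{Step 3: positive functions of a weight.} We have
\begin{align*}
e^{-tL_e}=P_e\otimes I+\tfrac12b_eb_e^\top\otimes e^{-2tW_e}.
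\end{align*}
For profiles $a=H\chi_u$ and $a'=H'\chi_u$, it follows that
\begin{align*}
J_{zu}^*(H')^\top e^{-tL_e}HJ_{zu}=\diag\big(I,\ \alpha I+\beta e^{-2tW_e}\big),
\end{align*}
where $\beta=\frac12(a_v-a_w)(a'_v-a'_w)$ and
\begin{align*}
\alpha=(a')^\top P_ea\geq\tfrac12(a_v+a_w)(a'_v+a'_w)\geq|\beta| .
\end{align*}
By Steps 1 and 2, there are constants $-1\leq\beta_-<0<\beta_+\leq1$ such that $\diag(I,I+\beta_\pm e^{-2tW_e})\in\mathcal{R}$ for all $t>0$.

Let $\omega_1<\cdots<\omega_\ell$ be the distinct eigenvalues of $W_e$. Let $\Lambda\subseteq\R^\ell$ consist of the vectors $(\log\varphi(\omega_j))_j$ for which $\varphi>0$ and $\diag(I,\varphi(W_e))\in\mathcal{R}$. It is an additive semigroup containing $0$ and the curves
\begin{align*}
\gamma_\pm(t)=\big(\log(1+\beta_\pm e^{-2t\omega_j})\big)_j,\qquad t>0 .
\end{align*}
If $\xi\in\R^\ell$ has first nonzero entry $\xi_j$, then $\xi^\top\gamma_\pm(t)\sim\beta_\pm\xi_je^{-2t\omega_j}$ as $t\to\infty$. Thus no closed half-space through the origin contains $\Lambda$, and the convex cone generated by $\Lambda$ is $\R^\ell$. Moreover, $\xi^\top\gamma_+$ is never constant, so the derivatives of $\gamma_+$ span $\R^\ell$. The inverse function theorem, applied to $\sum_{i=1}^\ell\gamma_+(t_i)$, shows that $\Lambda$ contains a ball with some center $x$ and radius $\varepsilon>0$.

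Write $-x=\sum_ic_ix_i$ with $c_i\geq0$ and $x_i\in\Lambda$. For every integer $m\geq1$, the set $\Lambda$ contains the ball of radius $m\varepsilon$ about $mx+\sum_i\lfloor mc_i\rfloor x_i$. These centers are bounded, so $\Lambda=\R^\ell$.

Since $\mathcal{R}$ does not depend on the labeling, we conclude that $\diag(I,h)\in\mathcal{R}$ for all $h\in\Gamma$. Here $\Gamma$ is the group generated by the positive functions of all agent-agent weights.

\textit{Step 4: arbitrary matrices.} Consider the set of $B$ satisfying~\eqref{eq:shear}. It is closed, is closed under addition, and contains $I$. Conjugation by $\diag(I,h)$ shows that it is invariant under left multiplication by $\Gamma$, which includes the positive scalars. It therefore contains the closed convex cone $\mathcal{K}$ generated by $\Gamma$.

The group $\Gamma$ spans $\K^{p\times p}$ over $\R$, so $\mathcal{K}\cap(-\mathcal{K})$ is a two-sided ideal of this simple algebra. Suppose that the ideal is zero. Then $\mathcal{K}$ is pointed and has an extreme ray, spanned by some $X\neq0$. A spectral projection $\Pi$ of an agent-agent weight is a limit of elements of $\Gamma$, and so is $I-\Pi$. Hence both terms of $X=\Pi X+(I-\Pi)X$ lie in $\mathcal{K}$, which forces $\Pi X\in\R X$. These projections generate the algebra, so $\K^{p\times p}X\subseteq\R X$. This is impossible, since a nonzero left ideal has real dimension at least $\kappa p\geq2$. Therefore $\mathcal{K}=\K^{p\times p}$.
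\end{proof}

\begin{lemma}\label{lem:low}
Every $1\leq k\leq p$ is a mixing index.
\end{lemma}
\begin{proof}
Suppose not, and take $\Omega$ from Lemma~\ref{lem:omega}. Since $\Omega$ is open, it contains a plane with a basis matrix $Z$ whose $p\times k$ blocks $Z_z$ and $Z_u$ have rank $k$. For the operator $M$ in~\eqref{eq:shear}, $MZ$ has rank $k$ and
\begin{align*}
Z^*MZ=Z_z^*Z_z+Z_u^*Z_u+Z_u^*BZ_z .
\end{align*}
A suitable $B$ makes this matrix zero, contradicting Lemma~\ref{lem:omega}.
\end{proof}

\subsection{Large Indices}
For larger $k$, we use the fact that a product of orthogonal projections can be Hermitian and indefinite. The signature of such an operator cannot vary over $\Omega$.

\begin{lemma}\label{lem:inertia}
Let $D\in\Sbar$ be Hermitian, with rank greater than $k\geq1$. Let $C_+,C_-\subseteq V$ be connected, and let $\mathcal{N}_\pm$ be the range of $P_{C_\pm}\otimes I$. Suppose that $\pm D$ is positive definite on a subspace $X_\pm\subseteq\mathcal{N}_\pm$, and define
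\begin{align*}
\nu_\pm\triangleq\dim X_\pm-(\dim\mathcal{N}_\pm-k)_+ .
\end{align*}
If $\nu_++\nu_->k$, then $k$ is a mixing index.
\end{lemma}
\begin{proof}
Suppose not, and take $\Omega$ from Lemma~\ref{lem:omega}. The planes that meet $\ker D$ nontrivially form an algebraic set that is empty or has real codimension $\kappa(\operatorname{rank}D-k+1)\geq2$. Removing them leaves a connected dense subset $\Omega'$ of $\Omega$. For $Z\in\Omega'$, the planes $Z$ and $DZ$ are linked, so the Hermitian form $D$ is nondegenerate on $Z$. Its numbers $i_+$ and $i_-$ of positive and negative eigenvalues are therefore constant on $\Omega'$, and $i_++i_-=k$.

Choose $Z\in\Omega$ whose projection onto $\mathcal{N}_+$ has dimension $\min\{k,\dim\mathcal{N}_+\}$. Let $Z_\infty$ be a limit point of the planes $\exp(-tL_{C_+})Z$ as $t\to\infty$. By~\eqref{eq:projection}, $Z_\infty$ contains that projection. Hence $Z_\infty$ is contained in $\mathcal{N}_+$ or contains it. In either case, $\dim(Z_\infty\cap X_+)\geq\nu_+$. There are planes of $\Omega'$ arbitrarily close to $Z_\infty$, so $i_+\geq\nu_+$. In the same way, $i_-\geq\nu_-$. This contradicts $i_++i_-=k$.
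\end{proof}

\begin{lemma}\label{lem:tree}
For each $4\leq a\leq N-1$, there are subtrees $A\subseteq\Tree_q$ and $C\subseteq\Tree$ with $|A|=|C|=a$ such that $A$ has at least three leaves, two of which lie outside $C$.
\end{lemma}
\begin{proof}
Let $X$ be a smallest subtree of $\Tree_q$ with at least four leaves.

If $|X|\leq a+1$, extend $X$ to a subtree $A'\subseteq\Tree_q$ with $a+1$ vertices. It still has at least four leaves. Since $\tau\notin A'$, some vertex $z'\notin A'$ is adjacent to $A'$ in $\Tree$, and it has exactly one neighbor there. Choose distinct leaves $u,u',z$ of $A'$ other than that neighbor. Take $A=A'\setminus\{z\}$ and $C=(A'\cup\{z'\})\setminus\{u,u'\}$.

Otherwise, $|X|\geq a+2\geq6$. By minimality, $X$ has exactly four leaves, and each is adjacent to a vertex of degree at least three in $X$. Thus $X$ is a path with two leaves attached at each end. List its vertices as $x_1,x_2,\ldots$, starting with the two leaves at one end, continuing along the path, and finishing with the other two leaves. Take $A=\{x_1,\ldots,x_a\}$ and $C=\{x_3,\ldots,x_{a+2}\}$.
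\end{proof}

\begin{lemma}\label{lem:high}
Every $p<k\leq(N-3)p$ is a mixing index. Suppose also that $G_q$ contains a triangle whose three weights equal $I$, and that some edge of $G$ shares no vertex with it. Then every $p<k<n$ is a mixing index.
\end{lemma}
\begin{proof}
Let $m\triangleq\lceil k/p\rceil$, so that $2\leq m\leq N-3$. Apply Lemma~\ref{lem:tree} with $a=N-m+1$. Both $P_A$ and $P_C$ have rank $m$. Let $u_1,u_2,u_3$ be leaves of $A$ with $u_1,u_2\notin C$, and let $\theta_i$ be the unit vector in the direction of $\chi_{u_i}-\chi_A/a$. The sets $A\setminus\{u_i\}$ are connected, and
\begin{align*}
Q_i\triangleq P_{A\setminus\{u_i\}}=P_A+\theta_i\theta_i^\top .
\end{align*}
Since $P_A\theta_i=0$ and $\theta_i^\top\theta_j=-1/(a-1)$ for $i\neq j$,
\begin{align*}
D\triangleq Q_1Q_2Q_3Q_1\otimes I=\Big(P_A-\frac{\theta_1\theta_1^\top}{(a-1)^3}\Big)\otimes I .
\end{align*}
This element of $\Sbar$ is Hermitian and has rank $(m+1)p>k$. In Lemma~\ref{lem:inertia}, take $C_+=A$ and $X_+=\mathcal{N}_+$, which gives $\nu_+=k$. Take $C_-=C$ and $X_-=(\chi_{u_1}-\chi_{u_2})\otimes\K^p$. The vector $\chi_{u_1}-\chi_{u_2}$ is fixed by $P_C$, is annihilated by $P_A$, and is not orthogonal to $\theta_1$. Hence $X_-$ is admissible, and $\nu_-=k-(m-1)p>0$. This proves the first claim.

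For the second claim, let $A$ be the triangle and $f$ the disjoint edge. On the two-dimensional range of $I-P_A$, the three matrices $b_eb_e^\top$ of the triangle sum to $3I$. Up to positive factors, the modes with one and two triangle edges therefore act there as $\exp(\mp t(b_eb_e^\top-I))$. These matrices generate $\mathrm{SL}(2,\R)$, which contains $-I$. The same modes fix the range of $P_A\otimes I$. Thus, for some $c>0$,
\begin{align*}
D\triangleq\big(P_A-c(I-P_A)\big)\otimes I\in\Sg .
\end{align*}
This operator has rank $n$. Take $C_+=A$, $X_+=\mathcal{N}_+$, $C_-=f$, and $X_-=\mathcal{N}_+^\perp$. Then
\begin{align*}
\nu_++\nu_-=\min\{k,n-2p\}+2p-(n-p-k)_+ .
\end{align*}
This equals $2k-n+3p$ for $k\leq n-2p$, equals $k+p$ for $n-2p\leq k\leq n-p$, and equals $n$ for $k\geq n-p$. It exceeds $k$ whenever $n-3p<k<n$.
\end{proof}

\subsection{The Optimal Rate}
For each component $U$, let $d_U\triangleq\dim U$. If $d_U=1$, define $\underline{r}_U\triangleq\overline{r}_U\triangleq\mu_1(L^U)$. If $d_U\geq2$, define
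\begin{align*}
\underline{r}_U\triangleq\mu_{(N-3)d_U}(L^U),\qquad
\overline{r}_U\triangleq\frac{\tr L^U}{Nd_U},
\end{align*}
where $L^U$ is regarded as a real matrix. The preceding lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:weights}--\ref{ass:target},
\begin{align}\label{eq:main}
\min_U\underline{r}_U\ \leq\ r^\ast\ \leq\ \min_U\overline{r}_U .
\end{align}
For every $0<r<\min_U\underline{r}_U$ and $0<\eta<1$, there is a periodic, jointly extensible signal with positive dwell time and a constant $c$ such that
\begin{align}\label{eq:decay}
\lVert\Phi_\sigma(t,t_0)\rVert\leq c\,e^{-r(t-t_0)},\qquad t\geq t_0\geq0 .
\end{align}
This signal keeps all links active for a fraction at least $1-\eta$ of each period.

Suppose, in addition, that $G_q$ contains a triangle with identity weights and that some edge of $G$ is disjoint from it. Then $r^\ast=\min_U\overline{r}_U$, and such signals exist for every $0<r<r^\ast$.
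\end{theorem}
\begin{proof}
If $d_U=1$, Lemma~\ref{lem:positive} applied to $U$ gives $r^\ast\leq\mu_1(L^U)$. For any $U$, Liouville's formula shows that the real determinant of $\Phi_\sigma(t)$ on $\R^N\otimes U$ is at least $\exp(-t\tr L^U)$. This determinant is at most $\lVert\Phi_\sigma(t)\rVert^{Nd_U}$, which completes the upper bound.

By Lemmas~\ref{lem:low} and~\ref{lem:high}, Lemma~\ref{lem:design} applies with $m_U=(N-3)p_U$ whenever $d_U\geq2$. Under the triangle hypothesis, it applies with $m_U=Np_U$. Repeat the resulting word with period $T$. A period consists of finitely many intervals and includes the mode $E$, so the signal has positive dwell time and is jointly extensible. All transition matrices are contractions, so~\eqref{eq:decay} holds with $c=e^{2rT}$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let Assumptions~\ref{ass:weights}--\ref{ass:target} hold. Suppose that $w_-I\preceq W_e\preceq w_+I$ for all $e$, where $w_->0$. Let $b\triangleq|E_{q\tau}|$, and let $\Delta$ be the maximum degree of an agent in $G$. Then $\lambda_1\leq bw_+/N$, and the following hold.
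\begin{itemize}
\item[(i)] If the weights have a common eigenvector, then $r^\ast\leq bw_+/N$.
\item[(ii)] If they do not, then $r^\ast\geq w_-\big(1-\frac{2\sqrt{3N}}{N-3}\big)$.
\item[(iii)] If $d\geq2$ and the weights act irreducibly on $\R^d$, then $0\leq\frac{\tr L}{Nd}-r^\ast\leq\frac{6\Delta w_+}{N}$.
\end{itemize}
\end{corollary}
\begin{proof}
The test vectors $\chi_{V_q}\otimes x$, $x\in U$, give $\mu_1(L^U)\leq bw_+/N$ for every $U$. This proves the bound on $\lambda_1$ and, by~\eqref{eq:main}, part (i).

Root $\Tree$ at $\tau$. Let $R_{ij}=1$ if agent $j$ is the parent of agent $i$, and $R_{ij}=0$ otherwise. Then $L^U\succeq w_-M\otimes I$, where $M=(I-R)^\top(I-R)$ has trace $2N-1$. If $X$ has three orthonormal columns, the Frobenius norm satisfies $\lVert(I-R)X\rVert_F\leq\sqrt3+\sqrt{N-1}$. The three largest eigenvalues of $M$ therefore sum to at most $N+2+2\sqrt{3N}$. The others sum to at least $N-3-2\sqrt{3N}$, and~\eqref{eq:main} gives (ii).

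In (iii), the only component is $U=\R^d$, and $\overline{r}_U-\underline{r}_U\leq3\lVert L\rVert/N\leq6\Delta w_+/N$.
\end{proof}

\begin{remark}
For a stationary target,~\eqref{eq:decay} bounds the estimation error. In the notation of~\cite[Lemma~5]{Fallin2026}, the contraction factor over a period is $\vartheta\leq e^{-2rT}$, whereas the union sheaf gives $e^{-2\lambda_1T}$. The improvement appears only over long horizons. Taking $t=1/(2\lambda_1)$ in Lemma~\ref{lem:limits} shows that any constant in~\eqref{eq:decay} satisfies $c\geq\frac12e^{r/(2\lambda_1)}$.
\end{remark}

\section{Examples}
The first example shows the size of the effect. The other two show that the triangle hypothesis and Assumption~\ref{ass:target} cannot simply be dropped.

\begin{example}[Two perturbed links]
Let $G_q$ be the $2\times m$ grid with $m\geq3$, and let one agent sense the target. Take $d=2$ and give all edges the weight $I$, except for two agent-agent edges with weights
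\begin{align*}
I+\varepsilon\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
I+\varepsilon\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad 0\leq\varepsilon\leq1 .
\end{align*}
Using the distance to $\tau$ as a test vector gives $\lambda_1=O(N^{-2})$. For $\varepsilon=0$, Lemma~\ref{lem:positive} gives $r^\ast=\lambda_1$. For $\varepsilon>0$, the weights are irreducible and $\tr L/(2N)=3+O(1/N)$. Corollary~\ref{cor:dichotomy} gives $r^\ast=3+O(1/N)$, uniformly in $\varepsilon>0$ and in the positions of the two edges. An arbitrarily small change to two weights thus raises the optimal rate by a factor of order at least $N^2$.
\end{example}

\begin{example}[The upper bound can be strict]
Let $G_q$ be bipartite and let all weights have nonnegative entries, as in the previous example. Let $Q$ change the sign of the states on one side of the bipartition. Every $QL_eQ$ has nonnegative entries, so $L$ has a unit top eigenvector $v$ with $Qv$ nonnegative. Apply Lemma~\ref{lem:positive} to $\Psi=Q(\Phi_\sigma^{-1})^\top Q$. This gives $\lVert\Phi_\sigma(t)^{-1}\rVert\geq\exp\int_0^tv^\top L_\sigma v$, and hence
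\begin{align*}
\lVert\Phi_\sigma(t)\rVert^{Nd-1}&\geq\det\Phi_\sigma(t)\,\lVert\Phi_\sigma(t)^{-1}\rVert\\
&\geq\exp\Big(-\int_0^t\tr\big(L_\sigma(I-vv^\top)\big)\Big).
\end{align*}
Since $L_\sigma\preceq L$, we obtain $r^\ast\leq\mu_{Nd-1}(L)<\tr L/(Nd)$, even for irreducible weights.
\end{example}

\begin{example}[The target weights]
Take $d=2$. Give every agent-agent edge the weight $\diag(1,2)$ and every target edge the weight $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$. Assumption~\ref{ass:target} fails. The weights have no common eigenvector, yet Lemma~\ref{lem:positive} gives $r^\ast=\lambda_1$.
\end{example}

\section{Conclusion}
The union sheaf certifies the stability of a temporal cellular sheaf, but its smallest eigenvalue does not limit the asymptotic rate. For matrix-weighted sheaves satisfying Assumptions~\ref{ass:weights}--\ref{ass:target}, that limit applies only to scalar components. On every other component, link outages that occupy an arbitrarily small fraction of the time yield any rate below the mean of all but the top fraction $3/N$ of the spectrum. The argument gives no upper bound on the period, and without the triangle hypothesis it locates $r^\ast$ only within the interval~\eqref{eq:main}. It does not cover semidefinite weights, unequal stalks, or agent graphs such as paths and cycles that violate Assumption~\ref{ass:graph}.

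\end{document}
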